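\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ttq}{\mathtt{q}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\gX}{\mathcal{X}}

\title{A Short Proof of the Trajectory General Mellowmax Theorem\\ via Path-Independent Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers of proteins and molecules are often trained by enforcing one equation per generated trajectory. For the general mellowmax operator, \citet{tgm} showed that these equations hold exactly when the learned policy is optimal at every state. Their proof combines a Lagrangian calculation, a characterization of optimality on single transitions, and an induction over partial trajectories. In this work, we prove the full theorem in less than a page without these three steps. When the trajectory constraint holds, the residual collected after a state does not depend on how the trajectory is completed. One substitution shows that this quantity solves the Bellman equation, so it is the optimal value. The argument never uses the value of the constant in the constraint, and therefore also justifies the variance loss used in training.
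\end{abstract}

\section{Introduction}

Many candidates in scientific discovery are assembled piece by piece and scored only once they are complete. It is then convenient to train a sampler on whole trajectories, so that the final score reaches the earliest decisions directly. Such a method needs a guarantee: a policy that fits every complete trajectory should make the right choice at every intermediate state.

Trajectory balance provides this guarantee for generative flow networks (GFNs) \citep{malkin}. \citet{tgm} introduced the general mellowmax (GM) operator in order to favor high-reward objects more strongly than GFNs do. Their main theorem (Thm.~4.1, Trajectory GM) is the corresponding guarantee, and it underlies their algorithm, trajectory general mellowmax (TGM).

The harder half of the theorem passes from consistency to optimality. The original proof starts from the optimal values and shows, state by state, that the learned Q-function agrees with them. We instead build a value function from the learned Q-function, at all states at once, and check that it satisfies the equation defining the optimal one.

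\paragraph{Our contributions:}
(1) We give a \textbf{short, self-contained proof} of the Trajectory GM theorem, in both directions, on any finite directed acyclic graph with a single source and for all GM parameters; (2) The same proof shows that the constraint \textbf{determines its own constant}, so the variance loss of TGM vanishes exactly at optimal policies; (3) As a complement, we prove the duality formula on which the Fenchel-robust theorem of the same paper rests, and identify the semicontinuity condition that it needs.

\section{Related work}

The closest work is \citet[App.~E]{tgm}, which contains the only proof of the theorem that we know of. The formulas for the GM operator and its optimal policy are theirs. So is Eq.~\ref{eq:split} below (their Lemma~E.1), which we prove again. Their result follows path consistency learning \citep{nachum} and trajectory balance \citep{malkin}, which concern entropy regularization.

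Our tools come from reward shaping. That path-independent sums define a potential is classical, and versions for discounted MDPs appear in \citet{skalse} and \citet{jenner}. Identifying a shifted function by checking that it solves the Bellman equation is the method of \citet{ng}. For KL regularization toward a fixed policy, \citet{rafailov} view the optimal value as a shaping potential and obtain the easy direction by telescoping. In the same setting, \citet[Thm.~4]{clavier} require the residual of every suffix to equal a parametrized value. These works do not treat a regularizer that depends on the Q-values. We claim none of these tools as new. Our observation is that they apply to GM, and that they replace most of the existing proof.

\section{Background and Motivation}

\textbf{Discrete compositional processes (DCPs).} A DCP consists of a finite directed acyclic graph with a single source $s_0$, together with rewards. The sinks form the set $\gX$ of terminal states. At a non-terminal state $s$, an action $a$ leads to a state $s_a$ and earns $r(s,a)\in\R$. A \emph{trajectory} is a path from $s_0$ to $\gX$, and every state lies on one. Like the appendix version of the original theorem, we allow a reward on every edge. The usual case puts the score $r(x)$ on the edges entering $x\in\gX$ and zero elsewhere.

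\textbf{General mellowmax.} Let $\sigma_t(u):=e^{tu}/\sum_a e^{tu[a]}$ be the softmax of a vector $u$. Functions and products of vectors are taken entrywise. Fix $\omega>0$, $\ttq\in[0,1]$ and an inverse temperature $\alpha\ge0$, and put $\kappa:=\ttq\alpha+\omega$. (The proofs use only $\omega>0$ and $\kappa\neq0$.) At a state with Q-values $u$, the GM regularizer and operator are
\begin{align}
\Omega_u(\pi)&:=\tfrac1\omega\big[\ttq\,\kl(\pi,\sigma_\alpha(u))-(1-\ttq)\mathrm H(\pi)\big]
=\tfrac1\omega\big\langle\pi,\ \log\pi-\ttq\log\sigma_\alpha(u)\big\rangle,\label{eq:reg}\\
F(u)&:=\tfrac1\omega\log\big\langle\sigma_\alpha(u)^{\ttq},\,e^{\omega u}\big\rangle,\label{eq:op}
\end{align}
where $\pi$ is a distribution over actions, $\mathrm H$ is the Shannon entropy and $0\log0=0$. The terms of the trajectory constraint are entries of the vector
\begin{equation}
g(u):=\tfrac1\omega\big(\log\sigma_\kappa(u)-\ttq\log\sigma_\alpha(u)\big).\label{eq:g}
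\end{equation}

\textbf{Optimal values.} For a real function $v$ on states, write $Q^v_s[a]:=r(s,a)+v_{s_a}$. The optimal value $v^*$ is defined by the Bellman equation
\begin{equation}
v_x=0\quad(x\in\gX),\qquad v_s=F(Q^v_s)\quad(s\notin\gX).\label{eq:bellman}
\end{equation}
This prescribes the value of each state from the values of its children, so it has exactly one solution on a finite acyclic graph. We set $Q^*:=Q^{v^*}$.

\subsection{Limitations of the standard arguments}

When $\ttq=0$, the vector $e^{\omega g(u)}$ is the policy itself. Exponentiating the constraint then gives the probability of every trajectory, and these probabilities determine the policy. In general $e^{\omega g(u)}$ is not a probability vector, so this shortcut is lost.

The theory of regularized MDPs \citep{geist} does not apply either, because its operators are monotone and GM is not. For $\ttq=\alpha=\omega=1$, we have $e^{F(0,\log y)}=(1+y^2)/(1+y)$. This falls from $17/20$ to $5/6$ when $y$ rises from $1/4$ to $1/2$. What does survive is that $g$ is unchanged when a constant is added to all Q-values of a state. Our proof relies on this property.

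\section{Optimality via Path-Independent Residuals}

\subsection{General mellowmax at one state}

One identity describes the operator, and averaging it against $\pi$ solves the regularized problem.

\begin{proposition}\label{prop:state}
For every vector $u$,
\begin{equation}
u=g(u)+F(u)\one.\label{eq:split}
\end{equation}
Over distributions $\pi$, the function $\langle\pi,u\rangle-\Omega_u(\pi)$ has maximum $F(u)$, attained only at $\pi=\sigma_\kappa(u)$.
\end{proposition}

The proof is in App.~\ref{app:state}.

\subsection{Trajectory general mellowmax}

The equivalence below is Thm.~4.1 of \citet{tgm}.\footnote{Their statement prints a factor $1/\omega$ in front of the regularizer, whose definition already contains one. Their operator and their proof use the factor once, and so do we. With two factors, the maximizer at $\ttq=0$ would be $\sigma_{\omega^2}(Q_s^*)$ and the equivalence would fail. As in their Lemma~E.2, the regularizer is evaluated at $Q_s^*$.} The final sentence is an addition.

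\begin{theorem}[Trajectory GM]\label{thm:main}
In any DCP, a Q-function $Q^\theta$ satisfies
\begin{equation}
\sigma_\kappa(Q^\theta_s)=\arg\max_\pi\ \langle\pi,Q^*_s\rangle-\Omega_{Q^*_s}(\pi)
\qquad\text{at every state }s\notin\gX\label{eq:opt}
\end{equation}
if and only if it satisfies
\begin{equation}
v^*_{s_0}+\sum_{i=0}^n g(Q^\theta_{s_i})[a_i]=\sum_{i=0}^n r(s_i,a_i)
\qquad\text{on every trajectory }s_0\xrightarrow{a_0}\cdots\to s_n\xrightarrow{a_n}x.\label{eq:traj}
\end{equation}
Moreover, if Eq.~\ref{eq:traj} holds with a number $z$ in place of $v^*_{s_0}$, then $z=v^*_{s_0}$.
\end{theorem}

Define the \emph{residual} of an edge by
\[
\rho(s,a):=r(s,a)-g(Q^\theta_s)[a],
\]
and the residual of a path as the sum over its edges. Eq.~\ref{eq:traj} says that every trajectory has residual $v^*_{s_0}$. All completions of a given state then have the same residual, and this common number turns out to solve Eq.~\ref{eq:bellman}. App.~\ref{app:main} gives the complete proof, and Tab.~\ref{tab:compare} compares it with the original.

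\begin{table}[t]
\centering\small
\begin{tabular}{p{3cm}p{6cm}p{4.6cm}}
\toprule
\textbf{Step}&\textbf{\citet{tgm}}&\textbf{This paper}\\
\midrule
Optimal policy at one state&Lagrangian, Slater's condition, KKT system and strict convexity (Prop.~E.1)&Average Eq.~\ref{eq:split} and use $\kl\ge0$\\
\addlinespace
Single transitions&A separate equivalence, proved in both directions (Lemma~E.2)&No separate lemma\\
\addlinespace
Consistency implies optimality&Induction on a stronger claim about all prefixes, subtraction of two instances, then Lemma~E.2&Define $v$ as the remaining residual, then substitute once\\
\bottomrule
\end{tabular}
\caption{The steps in which the two proofs differ. Both use Eq.~\ref{eq:split}, the recursive definition of $v^*$, and a telescoping sum for the easy direction.}
\label{tab:compare}
\end{table}

\paragraph{The variance loss.} Since $v^*_{s_0}$ is unknown during training, TGM minimizes the variance of the trajectory residual. \citet{tgm} state without proof that this is equivalent to enforcing the constraint. Under any distribution with full support on trajectories, the variance is zero exactly when all trajectories have the same residual $z$. By Thm.~\ref{thm:main}, this happens exactly when Eq.~\ref{eq:opt} holds.

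\section{Robust RL via the Same Normalization}

Eq.~\ref{eq:split} says that $g$ normalizes a vector by subtracting its value. The same operation proves the second theorem of \citet[Thm.~5.1]{tgm}, which belongs to a line of work relating regularization to reward uncertainty \citep{derman,husain,brekelmans}. This section is independent of Thm.~\ref{thm:main}.

In a finite MDP, let $T^\pi_rv(s):=\langle\pi_s,r(s,\cdot)\rangle+\gamma P^\pi v(s)$ be the evaluation operator. Let $\Omega_s$ be a proper convex function on the simplex, extended by $+\infty$ outside it. Its conjugate is $\Omega_s^*(u):=\sup_\pi\,\langle\pi,u\rangle-\Omega_s(\pi)$.

\begin{theorem}[Fenchel-robust MDP]\label{thm:robust}
Let $\mathcal R_s:=r_0(s,\cdot)+\{\delta:\Omega_s^*(-\delta)\le0\}$. For all $\pi$ and $v$,
\[
\inf_{r(s,\cdot)\in\mathcal R_s}T^\pi_rv(s)=T^\pi_{r_0}v(s)-\Omega_s^{**}(\pi_s).
\]
This equals the regularized operator $T^\pi_{r_0}v(s)-\Omega_s(\pi_s)$ if and only if $\Omega_s$ is lower semicontinuous at $\pi_s$.
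\end{theorem}

See App.~\ref{app:robust} for the proof. It computes a support function whose value the original proof asserts, by the standard argument that recovers the penalty of a convex risk measure from its acceptance set \citep{follmer}. The original statement omits semicontinuity. The condition holds for entropy and KL regularizers, but it cannot be dropped. With two actions, the function equal to $1$ at one vertex and $0$ on the rest of the simplex is convex, while its biconjugate is $0$ at that vertex.

\section{Conclusion}

The trajectory constraint makes residuals path-independent, and the resulting potential is the optimal value. Beyond the calculation at one state, the proof uses only Eq.~\ref{eq:split} and the invariance of $g$ under shifts. It therefore applies to any operator with $F(u+c\one)=F(u)+c$, whether or not it is convex or monotone. With $g(u):=u-F(u)\one$, Eq.~\ref{eq:traj} holds for such an operator exactly when $Q^\theta$ and $Q^*$ differ by a constant at each state.

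\clearpage
\appendix
\section*{Appendix}

\section{Trajectory General Mellowmax}

\paragraph{Notation:} Write $u\sim w$ when $u-w$ is a multiple of $\one$. Such vectors have the same softmax at every temperature, so $u\sim w$ implies $g(u)=g(w)$.

\subsection{Proof of Prop.~\ref{prop:state}}\label{app:state}

\begin{proof}
The vector $\sigma_\alpha(u)^{\ttq}e^{\omega u}$ is proportional to $e^{\kappa u}$, and its entries sum to $e^{\omega F(u)}$ by Eq.~\ref{eq:op}. It therefore equals $e^{\omega F(u)}\sigma_\kappa(u)$. Taking logarithms gives Eq.~\ref{eq:split}. Together with Eqs.~\ref{eq:reg} and~\ref{eq:g}, this yields
\[
\langle\pi,u\rangle-\Omega_u(\pi)=F(u)+\langle\pi,g(u)\rangle-\Omega_u(\pi)=F(u)-\tfrac1\omega\kl\big(\pi,\sigma_\kappa(u)\big).
\]
The divergence is nonnegative, and it is zero exactly when $\pi=\sigma_\kappa(u)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

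\begin{proof}
By Prop.~\ref{prop:state}, Eq.~\ref{eq:opt} reads $\sigma_\kappa(Q^\theta_s)=\sigma_\kappa(Q^*_s)$. Since $\kappa\ne0$, it is equivalent to $Q^\theta_s\sim Q^*_s$ for all $s\notin\gX$.

\medskip\noindent\textbf{Optimality implies consistency.}
If $Q^\theta_s\sim Q^*_s$, then $g(Q^\theta_s)=g(Q^*_s)=Q^*_s-v^*_s\one$ by Eqs.~\ref{eq:split} and~\ref{eq:bellman}. Hence $\rho(s,a)=v^*_s-v^*_{s_a}$. Along any trajectory these terms sum to $v^*_{s_0}$, which is Eq.~\ref{eq:traj}.

\medskip\noindent\textbf{Consistency implies optimality.}
Suppose that every trajectory has residual $z$. Any two paths from a state $s$ to $\gX$ have the same residual, because prepending one fixed path from $s_0$ to $s$ turns both into trajectories. Call this residual $v_s$. Then $v_{s_0}=z$, and the empty path gives $v=0$ on $\gX$.

Let $s\notin\gX$. Splitting off the first edge of a path gives $v_s=\rho(s,a)+v_{s_a}$ for every action $a$, that is,
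\begin{equation}
Q^v_s=g(Q^\theta_s)+v_s\one.\label{eq:key}
\end{equation}
Since $g(Q^\theta_s)\sim Q^\theta_s$ by Eq.~\ref{eq:split}, this shows that $Q^v_s\sim Q^\theta_s$. We may thus substitute $g(Q^v_s)$ for $g(Q^\theta_s)$ in Eq.~\ref{eq:key}, and obtain
\[
v_s\one=Q^v_s-g(Q^v_s)=F(Q^v_s)\one.
\]
So $v$ solves Eq.~\ref{eq:bellman}, and $v=v^*$. We conclude that $Q^\theta_s\sim Q^*_s$ for all $s\notin\gX$ and that $z=v^*_{s_0}$.
\end{proof}

\section{Robustness and Regularization}\label{app:robust}

We use two facts about a proper convex function on $\R^k$. It is bounded below by an affine function, and its biconjugate is its lower semicontinuous hull \citep[Cor.~12.1.2 and Thm.~12.2]{rockafellar}.

\begin{proof}[Proof of Thm.~\ref{thm:robust}]
The domain of $\Omega_s$ is a nonempty subset of the simplex. Hence $\Omega_s^*$ is finite by the first fact, and $\Omega_s^*(u+c\one)=\Omega_s^*(u)+c$. We claim that
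\[
\sup_{y:\ \Omega_s^*(y)\le0}\langle\pi_s,y\rangle=\sup_u\ \big[\langle\pi_s,u\rangle-\Omega_s^*(u)\big].
\]
Taking $u=y$ shows that the left side is at most the right side. Taking $y=u-\Omega_s^*(u)\one$, which has $\Omega_s^*(y)=0$, shows the reverse. The right side is $\Omega_s^{**}(\pi_s)$ by definition. The elements of $\mathcal R_s$ are the vectors $r_0(s,\cdot)-y$ with $\Omega_s^*(y)\le0$, so the formula in the theorem follows. By the second fact, $\Omega_s^{**}(\pi_s)=\Omega_s(\pi_s)$ exactly when $\Omega_s$ is lower semicontinuous at $\pi_s$.
\end{proof}

\end{document}
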